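# A Short Derivation of the Error in the Reconstruction of Nonsparse Images

Claude

*Autonomous unpublished manuscript*

An image that is not sparse in the two-dimensional discrete cosine transform (2D-DCT) domain is reconstructed with an error when only $K$ coefficients are recovered from $N_A$ random pixels. Brajović et al. expressed the expected error energy through the energy of the discarded coefficients. Their derivation replaces the normalized Gram matrix by the identity and the noise variance by its average over positions. Under the same two conventions, we obtain their relation in a few lines, for every image and all $K$ and $N_A$, without case analysis or assumptions of Gaussianity or independence. Without the conventions, the relation is false for some images, as we show by example. We prove that it does hold asymptotically for least squares on the positions of the $K$ largest coefficients, provided that $N_A\gg K^2$, the amplitudes are randomly positioned, and ill-conditioned sampling sets, whose probability tends to zero, are excluded.

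## 1. Introduction

A signal with few nonzero transform coefficients can be recovered from a reduced set of measurements [1, 2]. Digital images have this property only approximately. Their energy is concentrated in a few 2D-DCT coefficients, but the remaining coefficients do not vanish. When pixels are missing, these coefficients leak into the ones being reconstructed. Compressive sensing theory gives upper bounds for the resulting error [2].

Brajović, Stanković, Daković, Ioana, and Stanković [3] stated an equality for the expected error. They treat missing samples as a noise in the transform domain, following [4]. They compute the variance caused by one component, examine seven special cases of the indices, average the results, and add the contributions of the components as independent Gaussian variables. The Fourier version of the relation appears in [5]. A later brief derivation for other measurement matrices [6] takes the one-component variance as known and again adds the contributions.

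In this paper, the discarded part of the image is kept as a single vector. Its leakage into a reconstructed coefficient is then a random partial sum of numbers whose total is zero. The second moment of this sum takes one line to find, and the average over positions follows because the rows of an orthogonal matrix have unit length. This argument, in Sections 4.1 and 4.2, replaces Section 4 and the Appendix of [3]. We know of no shorter complete derivation.

The theorem of [3] cannot be proved as a literal equality for every image, because in that reading it is false (Example 1). Theorem 1 proves it, for all parameter values, under the two conventions used in [3]. Theorem 2 addresses a question left open there: it bounds the effect of these conventions on the actual least-squares error, over well-conditioned sampling sets and for $N_A\gg K^2$.

The tools are classical. Lemma 3 is the variance formula for sampling without replacement [7]. Squared residuals weighted by leverage scores, as in (7), are familiar from the analysis of subsampled regression [8–10]. Exact least-squares errors are known for Gaussian and uniformly random orthonormal measurements [11, 12], which do not include the partial DCT. The restriction to well-conditioned Gram matrices is a standard device [13]; see [14] for the effect of rare sampling sets on expected errors.

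Section 2 fixes the notation. The results are stated in Section 3 and proved in Section 4. Section 5 gives examples that show their limits, and the Appendix contains a moment bound needed only for Theorem 2.

## 2. Basic Definitions

Consider an $M\times N$ image $s$ with $M,N\ge2$, and put $L=MN$. The 2D-DCT basis images are $\psi_{(p,q)}(m,n)=\varphi_M(m,p)\varphi_N(n,q)$, where $\varphi_M(m,0)=\sqrt{1/M}$ and

$$
\varphi_M(m,p)=\sqrt{\frac2M}\cos\frac{\pi(2m+1)p}{2M},\qquad 1\le p<M.
$$

We number the pixels by a single index $i$ and the transform positions by $k$ or $l$, so that $s=\sum_k C(k)\psi_k$. The proofs use only the properties

$$
\sum_i\psi_k(i)\psi_l(i)=\delta_{kl},\qquad \sum_k\psi_k(i)^2=1,\qquad \psi_k(i)^2\le\frac4L. \tag{1}
$$

The first two say that the transform matrix is orthogonal. The third is not needed for Theorem 1.

Let $\Pi$ be the set of positions of the $K$ coefficients of largest magnitude, $1\le K<L$. These coefficients form the vector $\mathbf C_K$, which becomes $\mathbf C_{K0}$ when padded with zeros. The discarded part of the image is

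$$
r=\sum_{l\notin\Pi}C(l)\psi_l,\qquad \|r\|_2=\|\mathbf C_{K0}-\mathbf C\|_2. \tag{2}
$$

The image is nonsparse, so $r\ne0$.

The set $\Omega$ of available pixels is uniformly distributed over all sets of size $N_A$, where $1\le N_A<L$. As in [3], the reconstruction $\mathbf C_R$ is located on $\Pi$; the search for these positions is not analyzed. Its values minimize the squared error on $\Omega$, which is what orthogonal matching pursuit returns once it has selected $\Pi$. The normal equations are

$$
\mathbf G(\mathbf C_R-\mathbf C_K)=\mathbf z, \tag{3}
$$

where, for $k,l\in\Pi$,

$$
G_{kl}=\frac L{N_A}\sum_{i\in\Omega}\psi_k(i)\psi_l(i),\qquad z_k=\frac L{N_A}\sum_{i\in\Omega}\psi_k(i)r(i). \tag{4}
$$

Thus $\mathbf z$ is the noise that the discarded coefficients cause in the rescaled initial estimate of [3].

## 3. Reconstruction Error Energy

Theorem 1 of [3] asserts that, for $1\ll N_A<MN$, the expected value of $\|\mathbf C_K-\mathbf C_R\|_2^2$ is

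$$
T=\frac{K(MN-N_A)}{N_A(MN-1)}\,\|\mathbf C_{K0}-\mathbf C\|_2^2. \tag{5}
$$

The derivation in [3] rests on two conventions.

* **(C1)** The reconstruction error is identified with $\mathbf z$. Equivalently, $\mathbf G$ in (3) is replaced by its mean $\mathbf I$. This is equation (33) of [3].
* **(C2)** The noise variance at each position is replaced by its average over positions. This is done in equations (26), (27), and (30) of [3].

**Theorem 1.** *For an arbitrary image and all $1\le K<L$, $1\le N_A<L$, define at every position $k$*

$$
\sigma_k^2=\frac{L(L-N_A)}{N_A(L-1)}\sum_i\psi_k(i)^2r(i)^2. \tag{6}
$$

*Then $z_k$ has mean zero and variance $\sigma_k^2$ for $k\in\Pi$, and*

$$
V:=E\|\mathbf z\|_2^2=\sum_{k\in\Pi}\sigma_k^2, \tag{7}
$$

$$
\frac1L\sum_{\text{all }k}\sigma_k^2=\frac{L-N_A}{N_A(L-1)}\,\|\mathbf C_{K0}-\mathbf C\|_2^2. \tag{8}
$$

*In particular, under (C1) and (C2) the expected error energy equals $T$.*

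The next theorem uses neither convention. Uniqueness of the reconstruction is assumed in [3, Section 4.4]. Here its role is played by the event $\mathcal S$ that all eigenvalues of $\mathbf G$ are at least $1/2$. On $\mathcal S$, equation (3) has a unique solution. Let $\mathbf e=\mathbf C_R-\mathbf C_K$ on $\mathcal S$ and $\mathbf e=\mathbf 0$ otherwise, and put $\mathcal E=E\|\mathbf e\|_2^2$.

**Theorem 2.** *(a) For an arbitrary image, $P(\mathcal S)\ge1-64K^2/N_A$ and*

$$
\bigl|\sqrt{\mathcal E}-\sqrt V\bigr|\le\frac{20K}{\sqrt{N_A}}\sqrt V. \tag{9}
$$

*(b) Let arbitrary real amplitudes $|A_1|\ge\dots\ge|A_L|$ be assigned to the transform positions by a uniformly random permutation, independent of $\Omega$, and let $\Pi$ be the set of positions of $A_1,\dots,A_K$. With the expectation in $\mathcal E$ also taken over this assignment,*

$$
\bigl|\sqrt{\mathcal E}-\sqrt T\bigr|\le\frac{43K}{\sqrt{N_A}}\sqrt T. \tag{10}
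$$

In the setting of (b), therefore, $P(\mathcal S)\to1$ and $\mathcal E/T\to1$ as $N_A/K^2\to\infty$, uniformly in the amplitudes and in $L$. The constants are crude. For small blocks, such as the $16\times16$ blocks used in [3], Theorem 1 is exact but Theorem 2 is not informative.

## 4. The Reconstruction Process and the Proofs

The first two subsections prove Theorem 1. The other two prove Theorem 2.

### 4.1. Sums over the Available Pixels

The probability that one given pixel is available and another given pixel is missing is

$$
\gamma=\frac{N_A(L-N_A)}{L(L-1)}.
$$

**Lemma 3.** *If $\sum_i a_i=0$, then $X=\sum_{i\in\Omega}a_i$ satisfies $EX=0$ and $EX^2=\gamma\sum_i a_i^2$.*

*Proof.* Each pixel is available with the same probability, so $EX=0$. The sum over the missing pixels is $-X$. Multiplying it by the sum over the available pixels gives

$$
X^2=-\sum_{i\in\Omega}\sum_{j\notin\Omega}a_ia_j. \tag{11}
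$$

Hence $EX^2=-\gamma\sum_{i\ne j}a_ia_j=\gamma\sum_i a_i^2$. ∎

### 4.2. Noise in the Initial Estimate

For $k\in\Pi$, the images $\psi_k$ and $r$ are orthogonal, so the numbers $a_i=(L/N_A)\psi_k(i)r(i)$ sum to zero. Lemma 3 gives $Ez_k=0$ and $Ez_k^2=\sigma_k^2$, and (7) follows. Summing (6) over all $k$ and using $\sum_k\psi_k(i)^2=1$ gives (8). Under (C1) the expected error energy is (7). Under (C2) each of its $K$ terms is replaced by (8), which yields $T$. This proves Theorem 1. ∎

*Remark 4.* The average in (8) runs over all positions, while [3] omits the position of the component that causes the noise. For $r=A\psi_l$, omitting $k=l$ multiplies (8) by $(L-\kappa)/(L-1)$, where $\kappa=L\sum_i\psi_l(i)^4\in[1,4]$. The case analysis of [3] is devoted to this factor. It is printed there with $21/4$ in place of $\kappa$ and is then rounded to one.

### 4.3. Least-Squares Reconstruction

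Let $\Delta$ be the spectral norm of $\mathbf G-\mathbf I$. On $\mathcal S$ we have $\mathbf e-\mathbf z=\mathbf G^{-1}(\mathbf I-\mathbf G)\mathbf z$ and $\|\mathbf G^{-1}\|\le2$. Outside $\mathcal S$ we have $\mathbf e=\mathbf 0$ and $\Delta>1/2$. In both cases,

$$
\|\mathbf e-\mathbf z\|_2\le2\Delta\|\mathbf z\|_2. \tag{12}
$$

The $(k,l)$ entry of $\mathbf G-\mathbf I$ is $Y=\sum_{i\in\Omega}b_i$, with

$$
b_i=\frac{L\psi_k(i)\psi_l(i)-\delta_{kl}}{N_A}.
$$

By (1), $\sum_i b_i=0$ and $|b_i|\le4/N_A$. Since $\gamma L\le N_A$, Lemma 3 gives $EY^2\le16/N_A$. Now $\Delta^2$ is at most the sum of the $K^2$ squared entries, so $E\Delta^2\le16K^2/N_A$. Markov's inequality yields the bound on $P(\mathcal S)$.

For each coordinate $X$ of $\mathbf z$, inequality (A.1) of the Appendix gives $EX^2Y^2\le(96/N_A)EX^2$. Summing over the entries and the coordinates, and using (12), we get

$$
E\|\mathbf e-\mathbf z\|_2^2\le\frac{384K^2}{N_A}\,V. \tag{13}
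$$

The triangle inequality for the root mean square norm now gives (9). ∎

### 4.4. Average over the Positions

We use a random transposition, a standard device for random permutations (see, e.g., [15]). Let $A_l$ be placed at position $\pi(l)$. Put $t_l=0$ for $l\le K$ and $t_l=A_l$ for $l>K$. Then $r=r_\pi=\sum_l t_l\psi_{\pi(l)}$, and its energy $R^2=\sum_l t_l^2$ does not depend on $\pi$. By (6), (7), and symmetry among the first $K$ indices, the mean of $V$ over $\pi$ is

$$
\overline V=\frac{LT}{R^2}\,E\|\psi_{\pi(1)}r_\pi\|_2^2, \tag{14}
$$

where images are multiplied pixel by pixel.

Choose $j$ uniformly from $\{1,\dots,L\}$, independently of $\pi$, and let $\pi'$ be $\pi$ with its values at $1$ and $j$ exchanged. Then $\pi'$ is also uniform. Since $t_1=0$,

$$
\psi_{\pi'(1)}r_{\pi'}=\psi_{\pi(j)}r_\pi+t_j\psi_{\pi(j)}\bigl(\psi_{\pi(1)}-\psi_{\pi(j)}\bigr).
$$

By (1), the first term on the right has mean energy exactly $R^2/L$. The second has mean energy at most $(4/L)\cdot2\cdot Et_j^2=8R^2/L^2$. The triangle inequality and (14) give

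$$
\bigl|\sqrt{\overline V}-\sqrt T\bigr|\le\sqrt{8T/L}.
$$

Also, $V\le4T$ for every image, by (1) and (6). Averaging (13) over $\pi$ therefore gives $|\sqrt{\mathcal E}-\sqrt{\overline V}|\le40K\sqrt{T/N_A}$. Adding the two bounds and using $\sqrt{8/L}\le3K/\sqrt{N_A}$ proves (10). ∎

*Remark 5.* One cited inequality extends Theorem 2 to the range $N_A\gg K\ln L$. Suppose that $N_A$ rows are sampled without replacement from an $L\times K$ matrix with orthonormal columns and squared row norms at most $\mu/L$. The matrix Chernoff bound [16, Theorem 2.2] implies $P(\Delta>t)\le2K\exp(-t^2N_A/(3\mu))$ for $0<t<1$. Here $\mu=4K$.

Assume $N_A\ge144K\ln L$ and take $t=6\sqrt{K\ln L/N_A}\le1/2$. Then $1-P(\mathcal S)\le P(\Delta>t)\le2/L^2$. We always have $\|\mathbf e-\mathbf z\|_2\le\|\mathbf z\|_2$, because $\|\mathbf G^{-1}-\mathbf I\|\le1$ on $\mathcal S$. We also always have $\|\mathbf z\|_2^2\le(L-1)V$, by the Cauchy–Schwarz inequality applied to each coordinate $X=\sum_i(\mathbf 1_{i\in\Omega}-N_A/L)a_i$. Together with (12), these bounds give

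$$
E\|\mathbf e-\mathbf z\|_2^2\le(4t^2+2/L)V\le\frac{146K\ln L}{N_A}V.
$$

Hence (9) and (10) hold in this range with $K/\sqrt{N_A}$ replaced by $\sqrt{K\ln L/N_A}$.

## 5. Numerical Results

The values in this section are computed in closed form, without simulation. We use the case of one missing pixel $j$, with $4K<L$. Let $\mathbf v_j=(\psi_k(j))_{k\in\Pi}$ and $h_j=\|\mathbf v_j\|_2^2\le4K/L$. Then

$$
\mathbf G=\frac{L}{L-1}(\mathbf I-\mathbf v_j\mathbf v_j^T),\qquad \mathbf z=-\frac L{L-1}r(j)\mathbf v_j.
$$

Solving (3) and averaging over $j$ gives

$$
E\|\mathbf C_K-\mathbf C_R\|_2^2=\frac1L\sum_j\frac{h_jr(j)^2}{(1-h_j)^2},\qquad V=\frac{L}{(L-1)^2}\sum_jh_jr(j)^2. \tag{15}
$$

**Example 1.** *The relation (5) fails for individual images.* Let $M\ge3$, $K=1$, and

$$
s=2\psi_{(1,0)}+\psi_{(p,1)},\qquad p\in\{1,M-1\}.
$$

With $c_m=\cos(\pi(2m+1)/M)$, we have $M\varphi_M(m,1)^2=1+c_m$ and $M\varphi_M(m,M-1)^2=1-c_m$. Since $\sum_m c_m=0$ and $\sum_m c_m^2=M/2$, Theorem 1 gives

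$$
\frac VT=\frac1M\sum_m(1+c_m)(1\pm c_m)=\begin{cases}3/2,&p=1,\\ 1/2,&p=M-1.\end{cases}
$$

These are the variance factors of Cases 1 and 3 in the Appendix of [3]. By Theorem 2(a), $\mathcal E/T$ tends to the same values as $N_A\to\infty$.

For a finite instance, take $M=N=16$ and $N_A=255$. Here $0\le h_j\le2/L$, so (15) shows that the expected least-squares error exceeds $1.48\,T$ for the first image and is below $0.51\,T$ for the second. By continuity, this remains true when all the zero coefficients are given sufficiently small nonzero values. The two images have the same amplitudes, so no formula that ignores their positions can be exact for every image.

**Example 2.** *Averaging over positions does not remove the need to restrict $K$.* Let $8$ divide $L$, and take $K=L/8$ and $N_A=L-1$. Then $h_j\le1/2$, so $\mathcal S$ always occurs. Let the $K$ largest coefficients equal $2$, and let the others be independent random signs. For every $\Pi$, the mean of $r(j)^2$ over the signs is $1-h_j$, and $\sum_jh_j=K$. By (15) and convexity, the mean error is

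$$
\frac1L\sum_j\frac{h_j}{1-h_j}\ge\frac K{L-K}=\left(\frac{L-1}{L-K}\right)^2T.
$$

The factor tends to $64/49$. The bound survives averaging over positions, so it holds in the setting of Theorem 2(b) for at least one choice of signs. Thus $N_A\gg1$ alone does not imply $\mathcal E/T\to1$.

## 6. Conclusions

Under the two conventions of its original derivation, the error relation of [3] follows from one sampling identity and the orthogonality of the transform. For an individual image, the exact noise energy is (7), which can differ from that relation by a constant factor. For least squares on the correct positions and over well-conditioned sampling sets, the expected error is asymptotically (7) when $N_A\gg K^2$ or $N_A\gg K\ln(MN)$. If the amplitudes are also randomly positioned, it is asymptotically the value given in [3].

## Appendix

### A Mixed Moment of Two Sums

Let $\sum_i a_i=\sum_i b_i=0$, and put $X=\sum_{i\in\Omega}a_i$ and $Y=\sum_{i\in\Omega}b_i$. We show that

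$$
EX^2Y^2\le6N_A\Bigl(\max_i b_i^2\Bigr)EX^2. \tag{A.1}
$$

Product moments of this kind are classical [17]; we include a proof for completeness.

Let $\chi_{ij}$ indicate that exactly one of the pixels $i,j$ is available. By (11), $X^2=-\sum_{i<j}a_ia_j\chi_{ij}$, and similarly for $Y^2$. Hence

$$
EX^2Y^2=\sum_{i<j}\ \sum_{i'<j'}a_ia_jb_{i'}b_{j'}\,E\chi_{ij}\chi_{i'j'}.
$$

Put $F=\sum_i a_ib_i$, $Q=\sum_i a_i^2b_i^2$, and $H=\|a\|_2^2\|b\|_2^2$. The products $a_ia_jb_{i'}b_{j'}$ sum to $H/4$. We group them by the overlap of the two pairs.

*Equal pairs.* The expectation is $2\gamma$, and the products sum to $(F^2-Q)/2$.

*One common pixel.* The expectation is $\gamma$, because $2\chi_{ij}\chi_{ij'}=\chi_{ij}+\chi_{ij'}-\chi_{jj'}$. The products sum to

$$
\sum_i a_ib_i\bigl[(-a_i)(-b_i)-(F-a_ib_i)\bigr]=2Q-F^2.
$$

*Disjoint pairs.* The expectation is $4\beta$, where $\beta$ is the probability that two given pixels are available and two others are missing. By subtraction, the products sum to $(H+2F^2-6Q)/4$.

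Adding the three contributions and using $F^2\le H$, we obtain

$$
EX^2Y^2=\gamma Q+\beta(H+2F^2-6Q)\le\gamma Q+3\beta H.
$$

Since $L\ge4$, we have $\beta\le\gamma(N_A-1)/(L-2)\le2\gamma(N_A-1)/L$. The right side is therefore at most

$$
\gamma\|a\|_2^2\Bigl(\max_i b_i^2\Bigr)\bigl(1+6(N_A-1)\bigr),
$$

and (A.1) follows from Lemma 3. ∎
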